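# Optimal coefficients and optimal transport beyond the compliance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of the coefficient $a$ in $-\operatorname{div}(a\nabla u)=f$, $u\in H^1_0(\Omega)$, when one pays for the mass $\int a$ and for an arbitrary integral cost of $u$. For the compliance this is known to be a Monge–Kantorovich problem. We determine the least mass needed to produce any prescribed state $u$. In dimension $d\ge3$ it is the value of a transport problem between $f^+$ and $f^-$, whose cost is the squared distance divided by the drop of $u$. In the plane the same formula holds for $f>0$, and may fail when $f$ changes sign. For positive sources we deduce the explicit value of the problem for every cost, and a necessary and sufficient condition for the existence of an optimal coefficient. We also show that the Wasserstein distances $W_p$, $1<p\le2$, give the values of optimal coefficient problems.

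## 1. Introduction

In [7] (see also [8]) Buttazzo, Casado-Díaz and Maestre consider the minimization of $\int_\Omega(j(x,u)+\psi(a))\,dx$, where $u$ solves an elliptic equation with coefficient $a$. They discuss two rather different situations.

When $j$ is the compliance, the coefficient may vanish or concentrate, and can be eliminated by a min/max argument. For linear $\psi$ this leads to the Monge–Kantorovich problem, as discovered by Bouchitté, Buttazzo and Seppecher [4, 5]. Extensions to convex $\psi$ and to anisotropic materials are in [9] and [3].

When $j$ is general, the coefficient is kept between two positive constants and the problem is relaxed by homogenization, following Murat and Tartar [16]. An example in [7] shows that existence may then be lost under a small perturbation of the compliance.

Here we take a general cost together with unrestricted coefficients and a linear $\psi$. All costs can be treated at once by answering a question which, to our knowledge, has not been considered: *how much conductor is needed to produce a given state?* The answer is a transport problem in which the state plays the role of time. For $f>0$ it reduces to
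$$\int_\Omega \frac{f(x)\operatorname{dist}(x,\partial\Omega)^2}{u(x)}\,dx .$$

We prove the lower bound in Section 2 and its sharpness in Section 3. Section 4 contains the consequences for general costs, Section 5 the existence criterion, and Section 6 a planar counterexample.

### 1.1. Position of the problem

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded connected Lipschitz open set, and $f\in L^\infty(\Omega)$. For $a$ in the class
$$\mathcal A=\{a\in L^\infty(\Omega):\ \operatorname{ess\,inf}a>0\}$$
we denote by $u_a$ the solution of
$$-\operatorname{div}(a\nabla u)=f,\qquad u\in H^1_0(\Omega). \tag{1.1}$$
By the De Giorgi–Stampacchia theory, $u_a$ is bounded and continuous in $\Omega$. Given $\gamma>0$, we study
$$\inf_{a\in\mathcal A}\int_\Omega\big(j(x,u_a)+\gamma a\big)\,dx, \tag{1.2}$$
where $j$ is a Carathéodory function with $\sup_{|s|\le R}|j(\cdot,s)|\in L^1(\Omega)$ for every $R$. This value is the limit, as $\alpha\to0$ and $\beta\to\infty$, of the values of the problems in [7] with $\psi(s)=\gamma s$ on $[\alpha,\beta]$.

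The least mass needed to produce a measurable function $u$ is
$$\Psi(u)=\inf\Big\{\liminf_n\int_\Omega a_n\,dx\ :\ a_n\in\mathcal A,\ u_{a_n}\to u\text{ in measure}\Big\}.$$
We call $u$ *compatible* if $u\ge0$ in the case $f\ge0$, and $u\le0$ in the case $f\le0$. This is no restriction when $f$ changes sign. By the maximum principle, $\Psi(u)=+\infty$ if $u$ is not compatible.

We set $\delta(x)=\operatorname{dist}(x,\mathbb R^d\setminus\Omega)$ and denote by $d_\Omega(x,y)$ the infimum of the lengths of polygonal paths joining $x$ and $y$ in $\Omega$. This distance is equivalent to the Euclidean one and extends to $\overline\Omega$.

## 2. The transport problem

Let $\Pi(f)$ be the set of nonnegative measures on $(\overline\Omega\times\overline\Omega)\setminus(\partial\Omega\times\partial\Omega)$ whose two marginals, restricted to $\Omega$, are $f^+dx$ and $f^-dx$. The boundary thus acts as a reservoir, as in [4, 11]. These plans have mass at most $\|f\|_{L^1}$ and do not charge the diagonal. Setting $u=0$ on $\partial\Omega$, we define
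$$T(u)=\inf_{\pi\in\Pi(f)}\int\frac{d_\Omega(x,y)^2}{(u(x)-u(y))^+}\,d\pi(x,y)\in[0,+\infty]. \tag{2.1}$$
The integrand is the mass of a uniform wire which carries a unit current from $x$ to $y$ under the potential drop $u(x)-u(y)$. If $f\ge0$, everything is sent to the boundary, and
$$T(u)=\int_{\{f>0\}}\frac{f\delta^2}{u^+}\,dx. \tag{2.2}$$

We use the Kantorovich–Rubinstein theorem in the following form [17, Chapter 5]. Let $c\ge0$ be a continuous cost on a Polish space, not necessarily symmetric, which vanishes on the diagonal and satisfies the triangle inequality. Then the minimal cost between two compactly supported measures $\nu^+,\nu^-$ of equal mass is
$$\sup\Big\{\int\Phi\,d(\nu^+-\nu^-):\ \Phi(X)-\Phi(Y)\le c(X,Y)\text{ for all }X,Y\Big\}.$$

**Theorem 2.1.** *For every measurable $u$ we have $\Psi(u)\ge T(u)$. In particular, $\int_\Omega a\,dx\ge T(u_a)$ for every $a\in\mathcal A$.*

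*Proof.* We work in $\overline\Omega\times\mathbb R$ and set $\Sigma=\partial\Omega\times\{0\}$. For $X=(x,s)$, $Y=(y,t)$ and $k\in\mathbb N$, let
$$c_k(X,Y)=\max_{0\le\lambda\le k}\big(2\lambda\, d_\Omega(x,y)-\lambda^2(s-t)\big).$$
These costs are nonnegative and Lipschitz, vanish on the diagonal and satisfy the triangle inequality. For $x\ne y$ they increase to $d_\Omega(x,y)^2/(s-t)^+$.

*Step 1.* Let $\Phi$ vanish on $\Sigma$ and satisfy $\Phi(X)-\Phi(Y)\le c_k(X,Y)$. We claim that
$$\int_\Omega f\,\Phi(x,u_a)\,dx\le\int_\Omega a\,dx\qquad\text{for all }a\in\mathcal A. \tag{2.3}$$
Since $\Phi$ is Lipschitz, approximating $u_a$ by test functions shows that $\varphi=\Phi(\cdot,u_a)\in H^1_0(\Omega)$. If $B\Subset\Omega$ is a ball, the mollifications $\Phi_\varepsilon$ satisfy on $B\times\mathbb R$
$$\nabla_x\Phi_\varepsilon\cdot z+\tau\,\partial_s\Phi_\varepsilon\le\max_{0\le\lambda\le k}(2\lambda|z|-\lambda^2\tau)\qquad\text{for all }(z,\tau)\in\mathbb R^{d+1}.$$
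For $(z,\tau)=(\nabla u_a,|\nabla u_a|^2)$ the right-hand side is at most $1$. Hence $\nabla u_a\cdot\nabla[\Phi_\varepsilon(\cdot,u_a)]\le1$. Passing to the weak limit in $H^1(B)$ gives $\nabla u_a\cdot\nabla\varphi\le1$ a.e., and (2.3) follows by testing (1.1) with $\varphi$.

*Step 2.* Let $\nu_u^\pm$ be the images of $f^\pm dx$ under $x\mapsto(x,u(x))$. A *lifted plan for $u$* is a nonnegative measure on pairs $(X,Y)$ whose marginals coincide with $\nu^+_u$ and $\nu_u^-$ outside $\Sigma$.

The cost
$$\tilde c_k(X,Y)=\min\Big\{c_k(X,Y),\ \min_{Z,Z'\in\Sigma}\big(c_k(X,Z)+c_k(Z',Y)\big)\Big\}$$
still satisfies the triangle inequality, and it vanishes on $\Sigma\times\Sigma$. We balance the masses of $\nu^\pm_{u_a}$ by a Dirac mass on $\Sigma$ and apply the duality formula to $\tilde c_k$. The competitors $\Phi$ are constant on $\Sigma$, so (2.3) provides a coupling whose $\tilde c_k$-cost is at most $\int a$.

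Where $\tilde c_k<c_k$, we replace $(X,Y)$ by the two pairs $(X,Z)$ and $(Z',Y)$, with $Z,Z'$ optimal and chosen measurably. We then discard the part on $\Sigma\times\Sigma$. The result is a lifted plan for $u_a$, of mass at most $\|f\|_{L^1}$, whose $c_k$-cost is at most $\int a$.

*Step 3.* Let $u_{a_n}\to u$ in measure and $\int a_n\to L<\infty$. Let $\hat\pi_n$ be given by Step 2 for $a=a_n$ and $k=n$. Since $\nu^\pm_{u_{a_n}}\to\nu^\pm_u$ narrowly and $\Sigma$ is compact, a subsequence of $\hat\pi_n$ converges narrowly to a lifted plan $\hat\pi$ for $u$. Moreover $\int c_k\,d\hat\pi\le L$ for every $k$.

The measure $\hat\pi$ is concentrated on $\{s=u(x),\ t=u(y)\}$. After removing its part on $\Sigma\times\Sigma$, it projects to an element of $\Pi(f)$. Monotone convergence gives $T(u)\le L$. ∎

**Remark 2.2.** For $f\ge0$ the relevant test function is $\delta^2/u_a$, and (2.3) is the classical Picone inequality. Test functions defined on the graph space are familiar from calibrations [1], and the cost in (2.1) is the kinetic action of [2] with $-u$ as time.

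For the compliance, $\int fu\,dx=\int(u(x)-u(y))\,d\pi$. Hence $\int fu\,dx+\gamma T(u)\ge2\sqrt\gamma\inf_\pi\int d_\Omega\,d\pi$, which is the Monge–Kantorovich value of [4, 5].

## 3. The relaxed problem

The following is our main result.

**Theorem 3.1.** *Let $u$ be measurable and compatible. Assume either that $d\ge3$, or that $d=2$, $f\ge0$ and $u=0$ a.e. on $\{f=0\}$. Then*
$$\Psi(u)=T(u).$$
*If moreover $T(u)<\infty$ and $m\le u\le M$ for constants $m\le0\le M$, there exist $a_n\in\mathcal A$ with*
$$\int_\Omega a_n\,dx\to T(u),\qquad u_{a_n}\to u\ \text{ a.e.},\qquad m-\tfrac1n\le u_{a_n}\le M+\tfrac1n .$$

The proof goes through nonlocal energies. For bounded nonnegative functions $K$ on $\Omega\times\Omega$ and $V$ on $\Omega$, we set
$$Q(v)=\iint K(x,y)|v(x)-v(y)|^2dx\,dy+\int_\Omega Vv^2dx,$$
$$\mathfrak m(K,V)=\iint K\,d_\Omega^2\,dx\,dy+\int_\Omega V\delta^2dx.$$
If $Q$ is coercive on $L^2(\Omega)$, we call *state of $(K,V)$* the minimizer of $Q(v)-2\int fv$. It is the solution of
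$$L_{K,V}u(x):=\int_\Omega\big(K(x,y)+K(y,x)\big)\big(u(x)-u(y)\big)dy+V(x)u(x)=f(x). \tag{3.1}$$

The idea that thin, highly conducting fibres generate such energies goes back to Khruslov and Mosco [13, 15]. Camar-Eddine and Seppecher [10] proved that for $d\ge3$ the Mosco closure of the diffusion energies is the class of Dirichlet forms. We need in addition the sharp mass, uniform bounds on the states, and a planar version, so we give a direct construction.

**Proposition 3.2.** *Let $Q$ be coercive, with $K=0$ if $d=2$. Assume that the state $u$ of $(K,V)$ satisfies $m\le u\le M$, where $m\le0\le M$. Then there exist $a_n\in\mathcal A$ with*
$$\limsup_n\int_\Omega a_n\,dx\le\mathfrak m(K,V),\qquad u_{a_n}\to u\text{ in }L^2(\Omega),\qquad m-o(1)\le u_{a_n}\le M+o(1).$$

*Proof.* Let $h>0$ be small. Constants denoted by $C$ do not depend on $h$.

*Step 1: cells and wires.* We choose finitely many disjoint open convex polytopes $P_i$ of diameter at most $h$, which meet $\Omega$ and cover it up to a null set, and nodes $x_i\in P_i$. Each $x_i$ is joined to a point $z_i\notin\overline\Omega$ by a polygonal wire $\Gamma_i$ of length
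$$\ell_i\le\delta(x_i)+4h.$$

If $d\ge3$, we take cubes and $x_i\in P_i\cap\Omega$. For each ordered pair $i\ne j$ we also join $x_i$ to $x_j$ by a polygonal wire $\Gamma_{ij}\subset\Omega$ of length $\ell_{ij}\le d_\Omega(x_i,x_j)+h$. By general position, all wires can be taken simple and meeting only at common end nodes.

If $d=2$, there are no wires $\Gamma_{ij}$. Take a finite set $Z\subset\mathbb R^2\setminus\overline\Omega$ with $\operatorname{dist}(\cdot,Z)\le h$ on $\partial\Omega$. Divide a large square containing $\overline\Omega\cup Z$ into the Voronoi polygons of $Z$. Divide the polygon of each $z\in Z$ into triangles
$$\big\{z+t\big((1-s)A+sB-z\big):\ 0<s,t<1\big\},\qquad |A-B|\le h/2 .$$
Cut these along the lines $t=l/n_0$, with $n_0$ so large that the pieces have diameter at most $h$, and keep the pieces meeting $\Omega$.

The node of the $l$-th piece of a triangle is the point $s=\frac12$, $t=t_l:=(l-\frac12)/n_0$. Its wire follows $t=t_l$ until $s=\eta/l$, and then follows $s=\eta/l$ down to $z$. The small parameter $\eta>0$ will be chosen later. These wires meet only on $Z$, and $\ell_i\le\operatorname{dist}(x_i,Z)+2h\le\delta(x_i)+4h$.

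*Step 2: a conducting measure.* Extend $K$ by $0$ and $V$ by $1$, and put
$$k_{ij}=\iint_{P_i\times P_j}K,\qquad k_i=\int_{P_i}V,\qquad \nu=\sum_e k_e\ell_e\,\mathcal H^1|_{\Gamma_e},$$
where $e$ runs over all wires. The mass of $\nu$ is $\sum_e k_e\ell_e^2\le\mathfrak m(K,V)+Ch$.

To connect each cell to its node, we define a density $b$ by
$$\int b\,\varphi\,dx=h\sum_i\int_{P_i}\int_0^1\varphi\big(x_i+t(x-x_i)\big)\sqrt{1-t}\,dt\,dx .$$
Thus $\int b\le Ch$. On $P_i$ we have $b(y)=h\int_{g_i(y)}^1t^{-d}\sqrt{1-t}\,dt$, where $g_i$ is the gauge of $P_i$ centred at $x_i$. So $b$ is bounded away from the nodes, and
$$b\le C_h\operatorname{dist}(\cdot,\partial P_i)^{3/2}\quad\text{in $P_i$, near }\partial P_i. \tag{3.2}$$
We set $\mu=\nu+b\,dx$.

Let $v\in C^1(\mathbb R^d)$ vanish at all the $z_i$, and let $Iv=\sum_iv(x_i)1_{P_i}$. The Cauchy–Schwarz inequality along the wires gives
$$Q(Iv)+\int_{\mathbb R^d\setminus\Omega}|Iv|^2=\sum_{i\ne j} k_{ij}|v(x_i)-v(x_j)|^2+\sum_i k_iv(x_i)^2\le\int|\nabla v|^2d\nu. \tag{3.3}$$
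Along the segments $[x_i,x]$, since $\int_0^1(1-t)^{-1/2}dt=2$, it gives
$$\sum_i\int_{P_i}\sup_{[x_i,x]}|v-v(x_i)|^2dx\le2h\int b|\nabla v|^2dx. \tag{3.4}$$

By (3.3) and coercivity, $\int_{\mathbb R^d}|Iv|^2\le C\int|\nabla v|^2d\nu$. On a wire $\Gamma_e$ starting from $x_i$ we have $v^2\le2v(x_i)^2+2\ell_e\int_{\Gamma_e}|\nabla v|^2$. Also $\ell_e\le C$ and $k_i+\sum_jk_{ij}\le C|P_i|$. These bounds control $\int v^2d\nu$, while (3.4) controls $\int bv^2$. We obtain
$$\int v^2d\mu\le C\int|\nabla v|^2d\mu. \tag{3.5}$$

*Step 3: the coefficient.* Let $\rho_r$ be a standard even mollifier of radius $r\le h$, with $r<\min_i\operatorname{dist}(z_i,\Omega)$. Set
$$a=\rho_r*\mu+r\in\mathcal A,\qquad E(v)=\int_\Omega a|\nabla v|^2dx,\qquad Jv=I(\rho_r*v).$$
Then $\int_\Omega a\le\mathfrak m(K,V)+Ch$. Moreover, for every $v\in H^1_0(\Omega)$,
$$Q(Jv)\le E(v),\qquad\|v-Jv\|_{L^2(\Omega)}^2\le ChE(v),\qquad\int_\Omega(1+a)v^2dx\le CE(v). \tag{3.6}$$
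Indeed, $\rho_r*v$ vanishes at the $z_i$, and $\int|\nabla(\rho_r*v)|^2d\mu\le E(v)$ by Jensen's inequality. So (3.3) gives the first estimate. The second follows from (3.4) and $\|v-\rho_r*v\|^2_{L^2}\le r^2\|\nabla v\|_{L^2}^2\le rE(v)$. These two estimates bound $\int v^2$. To bound $\int av^2$, apply (3.5) to the translates of $v\in C_c^\infty(\Omega)$ and average with respect to $\rho_r$.

*Step 4: a test function.* Fix $\phi\in C_c^\infty(\Omega)$ with $m\le\phi\le M$, and assume $4h<\operatorname{dist}(\operatorname{spt}\phi,\partial\Omega)$. Let $N$ be the union of the wires, and let $\sigma$ be the arclength on each wire from its starting node. We construct a Lipschitz function $w$, vanishing outside $\Omega$, such that as $h\to0$
$$\|w-\phi\|_{L^2}\to0,\qquad\int b|\nabla w|^2dx+\int|\partial_\sigma w|^2d\nu\le Q(\phi)+o(1). \tag{3.7}$$

First define $w^0$ on $N$. On $\Gamma_{ij}$ it is affine in $\sigma$, with end values $\phi(x_i)$ and $\phi(x_j)$. On $\Gamma_i$ it is zero if $\phi(x_i)=0$, and otherwise
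$$w^0=\phi(x_i)\min\Big\{1,\frac{(\delta(x_i)-\sigma)^+}{\delta(x_i)-2h}\Big\}.$$
Then $|w^0|\le C_\phi\delta$ on $\Gamma_i$, and
$$\int|\partial_\sigma w^0|^2d\nu\le(1+C_\phi h)\,Q(I\phi)=Q(\phi)+o(1).$$
Below we write $\beta_\varepsilon(s)=\operatorname{sign}(s)(|s|-\varepsilon)^+$.

If $d\ge3$, let $g$ be a Lipschitz function equal to $w^0-\phi$ on $N$ and to $0$ outside $\Omega$. Put $w=\phi+\chi\beta_\varepsilon(g)$, where $\chi$ is Lipschitz and equal to $1$ on $N$. As $\varepsilon\to0$ we have $\partial_\sigma w\to\partial_\sigma w^0$ in $L^2(\nu)$, and we fix $\varepsilon$ small. Since $g$ vanishes at the nodes, $b$ is bounded on the support of $\beta_\varepsilon(g)$. Since segments have zero capacity, $\|\chi\|_{H^1}$ can be taken arbitrarily small. As $\int b|\nabla\phi|^2\le C_\phi h$, we obtain (3.7).

If $d=2$, let $P_i^\eta=\{2\eta\le s\le1-2\eta,\ |t-t_l|\le\frac1{2n_0}-\eta\}\subset P_i$. Prescribe $w=\phi(x_i)$ on $P_i^\eta$, $w=w^0$ on $N$, and $w=0$ outside $\Omega$. These values are consistent and satisfy $|w|\le C_\phi\delta$.

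Since $\overline\Omega$ stays away from $Z$, the sets $(P_i^\eta\cup\Gamma_i)\cap\overline\Omega$ have mutual distances at least $c_h\eta$. Within $\overline\Omega$, the same bound separates $P_i^\eta$ from the second segment of $\Gamma_i$, while $w=\phi(x_i)$ on the first segment. Hence $w$ has an extension with Lipschitz constant $O(1/\eta)$, for fixed $h$ and $\phi$.

The gradient of $w$ vanishes on $P_i^\eta$. The set $P_i\setminus P_i^\eta$ has measure $O(\eta)$, and there $b=O(\eta^{3/2})$ by (3.2). Thus $\int b|\nabla w|^2=O(\eta^{1/2})$, and $w\to I\phi$ in $L^2$ as $\eta\to0$. A small $\eta$ gives (3.7).

In both cases, after truncating $w$ and composing it with some $\beta_\varepsilon$, we may also assume that $m\le w\le M$ and that $w$ has compact support in $\Omega$.

We now remove the derivatives normal to the wires, as in the tangential calculus of [6]. Let $\Lambda$ be the Lipschitz constant of $w$. Shorten each segment of $N$ slightly at both ends, obtaining disjoint closed segments $S$ with nearest point projections $p_S$. For small $\theta$ set
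$$w_\theta=w+\sum_S\chi_S\,(w\circ p_S-w),\qquad\chi_S=\min\big\{1,(2-\operatorname{dist}(\cdot,S)/\theta)^+\big\}.$$
This function is $3\Lambda$-Lipschitz, has compact support in $\Omega$ and takes values in $[m,M]$. It equals $w\circ p_S$ near $S$, and differs from $w$ on a set whose measure vanishes with $\theta$. Therefore
$$\limsup_{\theta\to0}\limsup_{r\to0}E(w_\theta)\le\int b|\nabla w|^2dx+\int|\partial_\sigma w|^2d\nu+9\Lambda^2\nu\Big(N\setminus\bigcup S\Big).$$
The last term can be made arbitrarily small.

*Step 5: convergence of the states.* Let $\phi\to u$ in $L^2$. A diagonal argument yields $h_n\to0$, corresponding $a_n,E_n,J_n$ as in Step 3, and $w_n\in H^1_0(\Omega)$ with
$$m\le w_n\le M,\qquad w_n\to u\text{ in }L^2,\qquad\limsup_nE_n(w_n)\le Q(u).$$
Put $u_n=u_{a_n}$, $F_n(v)=E_n(v)-2\int fv$ and $F(v)=Q(v)-2\int fv$. By (3.6), $E_n(u_n)=\int fu_n$ is bounded, and
$$F_n(u_n)\ge F(J_nu_n)-o(1)\ge F(u)-o(1)\ge F_n(w_n)-o(1).$$
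Hence $E_n(w_n-u_n)=F_n(w_n)-F_n(u_n)\to0$, and (3.6) gives $\int(1+a_n)|u_n-w_n|^2\to0$. In particular $u_n\to u$ in $L^2$. Also, with $D(s)=\operatorname{dist}(s,[m,M])$, there are positive numbers $\varepsilon_n\to0$ such that $\int a_nD(u_n)^2\le\varepsilon_n^4$.

Finally, define
$$G_n(s)=\int_0^s\Big(1+\frac{D(t)}{\varepsilon_n}\Big)^{-2}dt,\qquad\tilde a_n=\frac{a_n}{G_n'(u_n)}.$$
Since $u_n$ is bounded, $\tilde a_n\in\mathcal A$. Its state is $G_n(u_n)$, because the flux is unchanged. This state takes values in $[m-\varepsilon_n,M+\varepsilon_n]$ and satisfies $|G_n(u_n)-u|\le|u_n-u|$. Moreover $(\int\tilde a_n)^{1/2}\le(\int a_n)^{1/2}+\varepsilon_n$. So the coefficients $\tilde a_n$ have all the required properties. ∎

It remains to pass from a plan $\pi$ to a pair $(K,V)$. The natural choice $K=\pi/(u(x)-u(y))$ need not be bounded or coercive, since it may fix only differences of $u$. We fix the level of $u$ by connecting every point weakly to the boundary and to two small reservoirs.

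**Lemma 3.3.** *Under the assumptions of Theorem 3.1, let $T(u)<\infty$. Then there are coercive pairs $(K_\theta,V_\theta)$, with $K_\theta=0$ if $d=2$, having bounded states $u_\theta$, such that as $\theta\to0$*
$$u_\theta\to u\text{ in measure},\qquad\mathfrak m(K_\theta,V_\theta)\le T(u)+O(\theta).$$
*If $m\le u\le M$ with $m\le0\le M$, then also $m-2\theta\le u_\theta\le M+2\theta$.*

*Proof.* If $d=2$, take $V_\theta=\theta+f/(u+\theta)$, so that $u_\theta=f/V_\theta$, and use (2.2).

Let $d\ge3$. Take $\pi\in\Pi(f)$ with cost at most $T(u)+\theta$. Choose $R\ge1/\theta$ such that $W=\{(x,y):|u(x)|,|u(y)|\le R\}$ carries all but $\theta^2$ of the mass of $\pi$. Let $u_R$ be the truncation of $u$ at $\pm R$. If no bounds on $u$ are given, put $M=-m=R$.

Partition $\Omega$ into finitely many Borel sets $E_i$, $i\ge1$, of $d_\Omega$-diameter at most $\theta$, on which $u_R$ oscillates by at most $\theta$. Set $E_0=\partial\Omega$, $s_0=t_0=0$, and
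$$s_i=\sup_{E_i}u_R+\theta,\quad t_i=\inf_{E_i}u_R-\theta\quad(i\ge1),\qquad p_{ij}=(1-\theta^2)\,\pi\big(W\cap(E_i\times E_j)\big).$$
For $\pi$-a.e. $(x,y)\in W\cap(E_i\times E_j)$ we have
$$s_i-t_j\ge u(x)-u(y)+\theta>\theta. \tag{3.8}$$

Consider only pairs with $p_{ij}>0$. The marginal conditions allow us to choose disjoint sets $A_{ij}\subset E_i\cap\{f>0\}$ for $i\ge1$, and $B_{ij}\subset E_j\cap\{f<0\}$ for $j\ge1$, each of $|f|\,dx$-measure $p_{ij}$. The reservoirs are the remaining sets
$$H^+=\{f>0\}\setminus\bigcup A_{ij},\qquad H^-=\{f<0\}\setminus\bigcup B_{ij}.$$
Their masses $q^\pm=\int_{H^\pm}|f|$ satisfy $\theta^2\int f^\pm\le q^\pm\le C\theta^2$. Define
$$u_\theta=\begin{cases}s_i&\text{on }A_{ij},\\ t_j&\text{on }B_{ij},\\ M+2\theta&\text{on }H^+,\\ m-2\theta&\text{on }H^-,\\ u_R&\text{on }\{f=0\}.\end{cases}$$
Since $H^\pm\subset\{f\ne0\}$ and $q^\pm\to0$, we have $|H^\pm|\to0$. Thus $u_\theta\to u$ in measure.

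With the convention that functions vanish where they are not specified, put
$$K^0(x,y)=\frac{f^+(x)f^-(y)}{p_{ij}(s_i-t_j)}\quad\text{on }A_{ij}\times B_{ij}\quad(i,j\ge1),$$
$$V^0=f/u_\theta\quad\text{on the sets }A_{i0},\ B_{0j},\ H^+,\ H^-.$$
These functions are bounded and nonnegative, and $L_{K^0,V^0}u_\theta=f$. By (3.8) and the inequality $\frac{(l+2\theta)^2}{\Delta+\theta}\le\frac{l^2}\Delta+4\theta$,
$$\mathfrak m(K^0,V^0)\le\int\frac{(d_\Omega(x,y)+2\theta)^2}{u(x)-u(y)+\theta}\,d\pi+\frac{q^++q^-}{2\theta}\max\delta^2\le T(u)+C\theta .$$

To obtain coercivity, let $U=\Omega\setminus(H^+\cup H^-)$ and define
$$K^1(x,y)=\frac{|f(x)|}{q^\pm}\,\frac{u_\theta^\pm(y)}{|u_\theta(x)-u_\theta(y)|}\ \text{ on }H^\pm\times U,\qquad K^1=1\ \text{ on }H^\pm\times H^\pm,$$
$$V^1=1\ \text{ on }U,\qquad V^1=-\frac{V^0}{q^\pm}\int_Uu_\theta^\pm\,dx\ \text{ on }H^\pm .$$
These functions are bounded, since $|u_\theta(x)-u_\theta(y)|\ge\theta$ on $H^\pm\times U$. If $q^+=0$, then $f\le0$, so $u_\theta^+=0$ by compatibility and we omit the corresponding terms. The case $q^-=0$ is the same.

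We check that $L_{K^1,V^1}u_\theta=0$. On $U$ it equals $-u_\theta^++u_\theta^-+u_\theta=0$. On $H^\pm$ the integral term in (3.1) equals $(f/q^\pm)\int_Uu_\theta^\pm$, which cancels $V^1u_\theta$.

Hence $u_\theta$ solves (3.1) for $K_\theta=K^0+\kappa K^1$ and $V_\theta=V^0+\kappa V^1$. For small $\kappa>0$ the mass increases by at most $\theta$, and $V_\theta>0$ a.e. The form is coercive: $V_\theta\ge\kappa$ on $U$, while on each of $H^\pm$ the kernel controls the deviation of $v$ from its mean, and $V_\theta>0$ then controls the mean. ∎

*Proof of Theorem 3.1.* By Theorem 2.1 we may assume $T(u)<\infty$. Apply Proposition 3.2 to the pairs of Lemma 3.3 and take a diagonal sequence. Its states converge to $u$ with the stated bounds, and $\limsup_n\int a_n\le T(u)$. Theorem 2.1 gives the opposite inequality. ∎

## 4. The general cost

**Theorem 4.1.** *Assume that $d\ge3$ or that $f>0$ a.e. Then the value of (1.2) is*
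$$\inf\Big\{\int_\Omega j(x,u)\,dx+\gamma T(u):\ u\in L^\infty(\Omega)\text{ compatible}\Big\}.$$
*If $f>0$ a.e., in any dimension $d\ge2$, this value equals*
$$\int_\Omega\ \inf_{s>0}\Big(j(x,s)+\frac{\gamma f(x)\delta(x)^2}{s}\Big)dx. \tag{4.1}$$

*Proof.* The first formula follows from Theorems 2.1 and 3.1 and dominated convergence. If $f>0$, by (2.2) its value is at least (4.1). Conversely, enumerate the positive rationals, and let $u_k(x)$ minimize the expression in parentheses among the first $k$ of them. The functions $u_k$ are bounded, and their costs decrease to (4.1) by monotone convergence. ∎

**Example 4.2.** Let $f>0$ and $j(x,s)=g(x)s$, with $0\le g\in L^1(\Omega)$. The value of (1.2) is
$$2\sqrt\gamma\int_\Omega\sqrt{fg}\ \delta\,dx .$$
This is the value of the compliance problem whose load is the geometric mean of $f$ and $g$.

Since $u_{\lambda a}=u_a/\lambda$, minimizing a norm of the state with unit mass amounts to minimizing $\|u_a\|\int a$. This gives the next two results.

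**Theorem 4.3.** *Let $d\ge2$ and $f\ge0$. For $1\le q<\infty$,*
$$\inf_{\int a=1}\|u_a\|_{L^q(\Omega)}=\Big(\int_\Omega(f\delta^2)^{\frac q{q+1}}dx\Big)^{\frac{q+1}q},\qquad\inf_{\int a=1}\|u_a\|_{L^\infty(\Omega)}=\int_\Omega f\delta^2dx .$$

*Proof.* By (2.2) and Hölder's inequality, the right-hand sides are at most $T(u)\|u\|_{L^q}$ whenever $T(u)<\infty$. Equality holds for $u=(f\delta^2)^{1/(q+1)}$ if $q<\infty$, and for $u=1_{\{f>0\}}$ if $q=\infty$. We conclude by Theorems 2.1 and 3.1. ∎

**Example 4.4.** In the unit disc with $f=1$ and unit mass, the infimum of the maximal temperature is $\pi/6$. For a radial coefficient, the Cauchy–Schwarz inequality gives
$$u_a(0)\int_\Omega a\,dx=\pi\int_0^1\frac ra\,dr\int_0^1ra\,dr\ge\frac\pi4,$$
with equality for constant $a$. So no radial design improves on the homogeneous conductor, whereas nonradial designs gain up to one third.

For sources of zero mean, let $W_p(f^+,f^-)^p$ be the minimum of $\int|x-y|^pd\pi$ over the ordinary couplings of $f^+dx$ and $f^-dx$.

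**Theorem 4.5.** *Let $d\ge3$, $\int f=0$ and $\operatorname{diam}(\operatorname{spt}f)<2\operatorname{dist}(\operatorname{spt}f,\partial\Omega)$. For $1<q<\infty$ and $p=2q/(q+1)$,*
$$\inf_{\int a=1}\Big(\int_\Omega|u_a|^q|f|\,dx\Big)^{1/q}=2^{\frac1q-1}\,W_p(f^+,f^-)^2 .$$
*Moreover,*
$$\inf_{\int a=1}\big(\sup u_a-\inf u_a\big)=W_2(f^+,f^-)^2 .$$

*Proof.* For $x,y\in\operatorname{spt}f$ we have $|x-y|<\delta(x)+\delta(y)$, and so $d_\Omega(x,y)=|x-y|$. If also $u(x)>0>u(y)$, then
$$\frac{|x-y|^2}{u(x)-u(y)}\le\frac{\delta(x)^2}{u(x)}+\frac{\delta(y)^2}{|u(y)|}.$$
A plan sends to the boundary as much mass as it takes from it. By the last inequality, coupling these two portions directly does not increase the cost. Thus (2.1) may be restricted to ordinary couplings.

For such a coupling with finite cost, put $\Delta=u(x)-u(y)$. Hölder's inequality gives
$$W_p^2\le\|\Delta\|_{L^q(\pi)}\int\frac{|x-y|^2}{\Delta}\,d\pi,$$
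also for $q=\infty$, $p=2$. We have $\|\Delta\|_{L^q(\pi)}^q\le2^{q-1}\int|u|^q|f|$ and $\|\Delta\|_{L^\infty(\pi)}\le\sup u-\inf u$. The lower bounds now follow from Theorem 2.1.

For $1<p\le2$, the optimal plan between two absolutely continuous compactly supported measures is induced by an a.e. invertible map $\mathbf t$, see [12]. Define
$$u(x)=-u(\mathbf t(x))=\tfrac12|x-\mathbf t(x)|^{2-p}\quad\text{for }x\in\{f>0\},$$
and $u=0$ on $\{f=0\}$. Then $T(u)\le W_p^p$. For $p<2$ we have $\int|u|^q|f|=2^{1-q}W_p^p$, and for $p=2$ we have $|u|\le\frac12$. Theorem 3.1 gives the upper bounds. ∎

The endpoint $q=1$ of the first formula is $W_1^2$, the optimal compliance of [4, 5].

## 5. Nonexistence of an optimal coefficient

In this section $\partial\Omega$ is smooth and connected, $\operatorname{ess\,inf}f>0$, and $j(x,s)\ge0$ for $s\ge0$.

Even for the compliance, the optimal coefficient degenerates. We therefore admit, as in [7], all finite nonnegative measures $\mu$ on $\Omega$ such that
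$$\inf_{v\in C^1_c(\Omega)}\Big(\int|\nabla v|^2d\mu-2\int fv\,dx\Big)>-\infty. \tag{5.1}$$
This means that $|\int fv|\le C\|\nabla v\|_{L^2(\mu)}$. Using $\sqrt{v^2+\varepsilon^2}-\varepsilon$ in place of $v$, we see that the same bound holds for $\int f|v|$, and that (5.1) has a nonnegative minimizing sequence $v_n$.

By the parallelogram identity, $\nabla v_n\to\xi$ in $L^2(\mu)$, and hence $v_n\to u_\mu$ in $L^1(\Omega)$. The limits do not depend on the minimizing sequence, and
$$\int\xi\cdot\nabla\varphi\,d\mu=\int f\varphi\,dx\qquad\text{for all }\varphi\in C^1_c(\Omega). \tag{5.2}$$
The extension of (1.2) to measures is
$$\inf_\mu\Big(\int_\Omega j(x,u_\mu)\,dx+\gamma\mu(\Omega)\Big). \tag{5.3}$$

We recall some properties of the cut locus [14]. Let $\mathbf n$ be the inner normal. There is a positive continuous function $\ell$ on $\partial\Omega$ such that $(y,t)$ are smooth coordinates on the open set
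$$G=\{y+t\,\mathbf n(y):\ y\in\partial\Omega,\ 0<t<\ell(y)\},$$
with $\delta=t$ on $G$ and $|\Omega\setminus G|=0$. Since $\partial\Omega$ is connected, so is $G$.

**Theorem 5.1.** *The value of (5.3) is (4.1). It is attained if and only if there is a constant $c>0$ such that, for a.e. $x$, the infimum in (4.1) is attained at $s=c\,\delta(x)$.*

*Proof.* By Theorem 4.1, it suffices to prove that
$$\mu(\Omega)\ge\int_\Omega\frac{f\delta^2}{u_\mu}\,dx, \tag{5.4}$$
and that the states for which equality can occur are exactly the functions $c\delta$ with $c>0$.

Let $\delta_k=\rho_{1/k}*(\delta-2/k)^+\in C_c^\infty(\Omega)$. Along a subsequence, $\nabla\delta_k\rightharpoonup\zeta$ in $L^2(\mu)$, where $|\zeta|\le1$ and $\zeta=\nabla\delta$ on $G$. Choose $\varepsilon_n\to0$ so slowly that $\varepsilon_n^{-2}\|\nabla v_n-\xi\|_{L^2(\mu)}\to0$, and put $q_n=\delta/(v_n+\varepsilon_n)$. Testing (5.2) with $\delta_k^2/(v_n+\varepsilon_n)$ and letting $k\to\infty$, we get
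$$\int\frac{f\delta^2}{v_n+\varepsilon_n}\,dx=\int\big(2q_n\zeta\cdot\xi-q_n^2\,\xi\cdot\nabla v_n\big)d\mu=\int\big(|\zeta|^2-|\zeta-q_n\xi|^2\big)d\mu+o(1).$$
Fatou's lemma gives (5.4).

Suppose that equality holds. Then, along a subsequence, $q_n\xi\to\nabla\delta$ $\mu$-a.e. on $G$. Hence $\xi=|\xi|\nabla\delta$ there, and the measure $\lambda=|\xi|\mu$ satisfies
$$\int\partial_t\varphi\,d\lambda=\int f\varphi\,dx\qquad\text{for all }\varphi\in C^1_c(G).$$

We show that $\lambda$ locally dominates a multiple of the Lebesgue measure. Take a coordinate box $\omega\times(t_0,t_3)\Subset G$ and $t_0<t_1<t_2<t_3$. Let $\chi$ be smooth and nonincreasing, equal to $1$ for $t\le t_2$ and to $0$ near $t_3$. For $0\le g\in C^1_c(\omega\times(t_0,t_1))$, the function $\varphi=\chi(t)\int_{t_0}^tg(y,s)\,ds$ satisfies $\partial_t\varphi\le g$. Thus
$$\int g\,d\lambda\ge\int f\varphi\,dx\ge c_0\int g\,dx,$$
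with $c_0>0$ independent of $g$.

Consequently $\mu$-null subsets of $G$ are Lebesgue null, and for $G'\Subset G$
$$\int_{G'}|\nabla v_n-\xi|\,dx\le C\int|\nabla v_n-\xi|\,|\xi|\,d\mu\to0 .$$
So $u_\mu\in W^{1,1}_{\rm loc}(G)$ and $\nabla u_\mu=\xi$. Passing to the limit in $\delta\xi=(v_n+\varepsilon_n)q_n\xi$ gives $\delta\nabla u_\mu=u_\mu\nabla\delta$. Since $G$ is connected, $u_\mu=c\delta$, and $c>0$ by (5.4).

Conversely, let $P(x)$ be the projection of $x\in G$ on $\partial\Omega$. For $c>0$ take the following multiple of the transport density of [4]:
$$\mu=\frac1c\int_G\mathcal H^1|_{(P(x),x]}\ f(x)\,dx .$$
It is concentrated on $G$ and satisfies $c\int\nabla\delta\cdot\nabla v\,d\mu=\int fv$. The functional in (5.1) therefore equals $\int|\nabla v-c\nabla\delta|^2d\mu-c^2\mu(\Omega)$, and $c\delta_k$ is a minimizing sequence. Thus $u_\mu=c\delta$ and $\mu(\Omega)=c^{-1}\int f\delta$, which is equality in (5.4). ∎

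**Example 5.2.** For $j(x,s)=g(x)s$ with $g\ge0$, the criterion reads $g=\gamma f/c^2$. So *among nonnegative linear costs, only the positive multiples of the compliance admit an optimal coefficient*, even in the class of measures.

In particular, take the data of the counterexample in [7, Section 4]: the unit ball, $f=1$, $g=1+\varepsilon x_1$ and $\gamma=\tau^2$. If the constraint $1\le a\le2$ is removed, there is no solution for any $0<\varepsilon\le1$, and the infimum is
$$2\tau\int_\Omega(1-|x|)\sqrt{1+\varepsilon x_1}\,dx .$$

**Example 5.3.** Let $f=1$ and let $j=j(s)$ be of class $C^1$ on $(0,\infty)$. Existence forces $j'=\gamma/c^2$ on $(0,c\max\delta)$. Hence there is no optimal coefficient for $j(s)=|s|^q$ with $q>0$, $q\ne1$, not even in a ball.

## 6. A counterexample in the plane

We show that for $d=2$ the sign condition on $f$ in Theorem 3.1 cannot be removed. The reason is that wires at different potentials cannot cross.

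Let $\Omega=B(0,2)\subset\mathbb R^2$. Let $D_1,\dots,D_4$ be the discs of radius $1/100$ centred at $(0,-1)$, $(0,1)$, $(-1,0)$, $(1,0)$ respectively. Set $f=(-1)^i/|D_i|$ and $u=i$ on $D_i$, and $f=u=0$ elsewhere. Translating $D_2$ onto $D_1$ and $D_4$ onto $D_3$ gives $T(u)\le8$. We claim that
$$\Psi(u)\ge(2.1)^2+(1.98)^2>8.3 .$$

Let $u_n=u_{a_n}\to u$ in measure. The sets $U_n^+=\{u_n>5/2\}$ and $U_n^-=\{u_n<5/2\}$ are open and disjoint. On $U_n^+$, let $r_n$ be the minimum of $2.1$ and the geodesic distance in $U_n^+$ from $D_3\cap U_n^+$. On $U_n^-$, define $r_n$ in the same way using $D_1$. Then $r_n$ is locally $1$-Lipschitz, and $r_n\ge1.98$ on $D_4\cap U_n^+$ and on $D_2\cap U_n^-$.

A path of length less than $2.1$ from $D_3$ to $D_4$ stays in $\{|x_2|<\frac12\}$, so it crosses the square $[-\frac12,\frac12]^2$ from left to right. Such a path from $D_1$ to $D_2$ crosses this square from bottom to top. Two such paths must meet. Therefore $r_n\equiv2.1$ on at least one of the sets $D_4\cap U_n^+$ and $D_2\cap U_n^-$.

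For small $\varepsilon>0$ let $\Theta(l,\tau)=\min\{10,(l+\varepsilon)^2/(\tau+\varepsilon)^+\}$, which is Lipschitz on $[0,3]\times\mathbb R$. Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,2.2]$ and $\chi=0$ on $[2.4,\infty)$. Set
$$\varphi_n=\Theta(r_n,u_n-3)+\chi(u_n)\,\Theta(r_n,u_n-1)-20 .$$
The first term is constant on $\{u_n\le3-\varepsilon\}$, the second vanishes on $\{u_n\ge2.4\}$, and $\varphi_n=0$ on $\{u_n\le1-\varepsilon\}$. So $\varphi_n$ is a well defined element of $H^1_0(\Omega)$.

From $2\lambda|\nabla u_n|-\lambda^2|\nabla u_n|^2\le1$ and $\chi'\Theta\le0$ we get $\nabla u_n\cdot\nabla\varphi_n\le1$. Testing (1.1) with $\varphi_n$, and using $u_n\to i$ in measure on $D_i$, we obtain
$$\liminf_n\int_\Omega a_n\,dx\ge\liminf_n\int_\Omega f\varphi_n\,dx\ge\frac{(2.1)^2+(1.98)^2}{1+\varepsilon}-2\varepsilon .$$
Letting $\varepsilon\to0$ proves the claim. ∎

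We do not know a formula for $\Psi$ in the plane when $f$ changes sign.
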